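# How Close to Completely Monotone Is a Manhattan Kernel on $n$ Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alman, Chu, Miller, Narayanan, Sellke and Song showed that the positive definite Manhattan kernels are the completely monotone functions, and that the Manhattan metric transforms are the Bernstein functions. Both classifications concern point sets of every size. We determine, up to a factor $(\log n)^{o(1)}$, the error with which they hold when only sets of $n$ points are tested.

1. There is a function with $f(0)=1$ and a jump at $0$ that is positive definite on every $n$-point Manhattan set, yet has uniform distance $\Omega(\frac1n\sqrt{\log n/\log\log n})$ from every completely monotone function. So the error is not $O(1/n)$.
2. Every function with $f(0)=1$ that is positive definite on all such sets is within $(\log n)^{1/2+o(1)}/n$ of a completely monotone function. Both bounds also hold for Euclidean kernels, and for bounded transforms of Manhattan distances to squared Euclidean distances.
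3. Hyperrectangles with $n$ vertices, the test sets of the original proof, can leave an error of $\Omega(1/\log n)$.

## 1 Introduction

This paper asks how far the classifications of [ACM+20] can be strengthened by bounding the number of points. Section 1.1 treats kernels, Section 1.2 treats metric transforms, and Section 1.3 shows the limits of the hyperrectangle technique. Section 2 explains the ideas, and the appendix contains the proofs.

### 1.1 Kernel Methods

**Definition 1.1 (Completely monotone).** A function $g:[0,\infty)\to[0,\infty)$ is *completely monotone* if $(-1)^jg^{(j)}\ge0$ on $(0,\infty)$ for all $j\geq 0$, and $g(0)\ge g(0+)$.

**Definition 1.2 ($n$-point kernel).** A function $f:[0,\infty)\to\mathbb R$ with $f(0)=1$ is an *$n$-point Manhattan kernel* if the matrix $(f(\|x_i-x_j\|_1))_{i,j}$ is positive semidefinite for all $x_1,\dots,x_n$, in every dimension. We define *$n$-point Euclidean kernels* in the same way, with $\|x_i-x_j\|_2^2$ in place of $\|x_i-x_j\|_1$.

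A function with $f(0)=1$ is an $n$-point kernel for every $n$ exactly when it is completely monotone. See [Sch38] for the Euclidean case, and [ACM+20] and the earlier [BDK66] for the Manhattan case. A kernel method, however, only sees a data set of some finite size. Put
$$\Delta(f)=\inf_{g\text{ completely monotone}}\ \sup_{t\ge0}|f(t)-g(t)|.$$

**Question 1.3.** How large can $\Delta(f)$ be for an $n$-point Manhattan kernel?

By diagonal dominance, any function with $f(0)=1$ and $|f|\le1/n$ elsewhere is an $n$-point kernel. So the answer is at least $1/n$, and this is the natural guess for its order.

#### 1.1.1 Main Result

The guess is false, and we find the exponent of the missing logarithm.

**Theorem 1.4 (Main result, combining Theorems B.3 and C.6).** *For every $\gamma>0$ and all large $n$,*
$$\frac cn\sqrt{\frac{\log n}{\log\log n}}\ \le\ \sup_f\Delta(f)\ \le\ \frac{C_\gamma(\log n)^{1/2+\gamma}}{n},$$
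*where $c>0$ is absolute and $f$ ranges over $n$-point Manhattan kernels. The same bounds hold for $n$-point Euclidean kernels.*

The example is explicit. Apart from a jump at $0$, which Definition 1.1 permits, it is a sum of exponentials with a single negative coefficient.

### 1.2 Metric Transforms

A function $G\ge0$ is *Bernstein* if $G(0)=0$ and $G'$ satisfies the sign conditions of Definition 1.1 on $(0,\infty)$. Such functions transform Manhattan distances to Manhattan distances [Ass80]. No other function transforms all Manhattan distances even to squared Euclidean distances [ACM+20].

#### 1.2.1 Main Result

**Theorem 1.5 (Proved in Section D.1).** *Let $\mathcal F_n$ be the set of $F:[0,\infty)\to[0,1]$ with $F(0)=0$ that transform every $n$-point Manhattan metric to a squared Euclidean one. The largest uniform distance from a member of $\mathcal F_n$ to the Bernstein functions satisfies both bounds of Theorem 1.4.*

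### 1.3 Hyperrectangles as Test Sets

The proof in [ACM+20] tests a function on the $2^d$ vertices of a $d$-dimensional hyperrectangle. These tests need exponentially more points than the ones we use.

#### 1.3.1 Main Result

**Proposition 1.6 (Proved in Section D.2).** *For $d\ge3$, the function $f(t)=\max(1-t,0)^d$ gives a positive semidefinite matrix on the vertices of every $d$-dimensional hyperrectangle, but $\Delta(f)=\Omega(1/d)$.*

## 2 Technique Overview

### 2.1 Key Lemma

Write $f[P]=\int f\,dP$, and let $\|P\|$ denote total variation. The points $t_ie_i$ are the leaves of a star, with Manhattan distances $t_i+t_j$. Sampling the $t_i$ from a signed measure $c$ gives, essentially,
$$f[c*c]\ge-O(1/n)\,\|c\|^2.$$
By duality, $\Delta(f)$ is governed by the values $f[P]$ for measures $P$ with nonnegative Laplace transform. We therefore want to write $P$ as a sum of convolution squares with small total cost $\sum\|c\|^2$.

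**Lemma 2.1 (Informal version of Lemma E.1).** *Let $g$ be a sum of exponentials with $O(\log n)$ exponents in each dyadic interval. Suppose $\|P\|\le 1$ and $P$ is concentrated near one frequency scale. If the Laplace transform of $P$ is nonnegative and vanishes at the exponents of $g$, then*
$$f[P]\ge-\frac{(\log n)^{1/2+o(1)}}n-O\Big(\frac{\sup|f-g|}{\log n}\Big).$$

**Warm-up: the square root.** The following heuristic explains the exponent. Let $B$ be a Blaschke product with $k$ zeros near $1$. Multiplying a transform by $B$ delays different frequencies by different amounts, so a short pulse spreads to length $k$ and height $k^{-1/2}$. Its norm becomes $\sqrt k$, and the same happens with $B^2$. A measure of norm $\sqrt k$ can thus be a square of cost $k$. With $n$ points, roughly $k=\log n$ zeros can be resolved.

**Related Work.** Other finite versions of these theorems bound the dimension and allow any number of points. Functions of the $\ell_1^d$ norm are classified in [CKS83], and [DF87] gives an $O(1/d)$ approximation for Euclidean kernels on $\mathbb R^d$. Entrywise positivity preservers of a fixed matrix size are studied in [Hor69, BGKP16, GKR17]. There the diagonal is allowed to vary, which forces exact inequalities. We know of no earlier rate for Question 1.3.

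Passing from trees to Hankel kernels is a known idea; see [HK15]. Qualitative $\ell_1$-density of sums of squares goes back to [BCR76]. Lemma B.1 is a quantitative form of the idea behind the Dovbysh–Sudakov representation [DS82]. Lemma E.4 uses a Fejér–Riesz type factorization.

### 2.2 The Example

The example must pass every test, and not only stars. We show that any weighted point set is, on average, a low-dimensional set with mutually orthogonal legs attached. Two contour integrals then show that if $k$ Gaussian energies nearly vanish, a nearby one is smaller by a factor $\sqrt k$ than a dual measure would allow. This leaves room for a negative coefficient.

### 2.3 The Upper Bound

We take a best approximation $g$ and its dual measure, and cut the dual measure into frequency ranges. On a range where it is nearly constant, it has a cheap square root. The other ranges have small total norm, and Lemma 2.1 applies to each. The error term involving $\sup|f-g|$ is absorbed at the end.

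# Appendix

**Roadmap.** Section A fixes notation and standard tools. Section B builds the example. Section C derives the upper bound from the key lemma. Section D treats metric transforms and hyperrectangles, and Section E proves the key lemma.

## A Preliminaries

### A.1 Notations

We identify a finite complex measure $c$ on $\mathbb R$ with its transform $c(s)=\int e^{-st}dc(t)$. This is defined for $s=i\xi$, and for $\operatorname{Re}s\ge0$ if $c$ is carried by $[0,\infty)$. Products are therefore convolutions, and $\|cc'\|\le\|c\|\|c'\|$. The conjugate measure $c^*$ has transform $\overline{c(\bar s)}$, and $\operatorname{Re}c=(c+c^*)/2$. We write $\mathcal M$ for the measures carried by $(0,\infty)$.

Fix a smooth partition of unity $\chi_\nu(\xi)=\chi_0(2^{-\nu}\xi)$, $\nu\in\mathbb Z$, on $\mathbb R\setminus\{0\}$, with $\chi_0$ even and supported in $\frac12\le|\xi|\le2$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$ and on the order of any derivative taken.

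For a finite set $Z\subset(0,\infty)$, let $B(s)=\prod_{z\in Z}\frac{s-z}{s+z}$. Then
$$B(i\xi)=\pm e^{-i\theta(\xi)},\qquad \tau(\xi):=\theta'(\xi)=\sum_{z\in Z}\frac{2z}{z^2+\xi^2}.$$

### A.2 Useful Tools

**Fact A.1 (Bernstein; see [DL97] for the embedding).** The completely monotone functions are the mixtures $\int e^{-st}d\mu(s)$ over finite positive measures on $[0,\infty]$, where $s=\infty$ contributes $1_{t=0}$. Finite Manhattan metrics are squared Euclidean.

**Fact A.2 (Carlson–Beurling).** If $H,H'\in L^2(d\xi)$, then $H$ is the transform of an integrable function and $\|H\|\lesssim\|H\|_2^{1/2}\|H'\|_2^{1/2}$. In particular,
$$\|H\chi_\nu\|\lesssim\sup_{\operatorname{supp}\chi_\nu}(|H|+|\xi H'|).\tag{1}$$
If the transform of an integrable function extends to a bounded analytic function on $\operatorname{Re}s>0$, then it lies in $\mathcal M$, by the Paley–Wiener theorem.

**Fact A.3 (van der Corput [Ste93]).** If $\Psi$ is real and smooth, and $|\Psi''|\ge\mu$ on an interval $I$, then $|\int_Iae^{i\Psi}|\lesssim\mu^{-1/2}(\sup_I|a|+\int_I|a'|)$.

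## B A Kernel Far from Completely Monotone

Section B.1 simplifies an arbitrary point set, Section B.2 bounds one Gaussian energy by others, and Section B.3 gives the example.

Let $k$ be large, and put $s_l=1+lk^{-8}$ for $1\le l\le k$. Take $Z=\{s_1,\dots,s_k\}$ and $\beta=|B(1)|\ge k^{-O(k)}$. For a finite Euclidean point set with real weights satisfying $\sum_x|c_x|=1$, put
$$Q(s)=\sum_{x,y}c_xc_ye^{-s\|x-y\|_2^2}.$$
Thus $0\le Q(s)\le1$ for $s>0$.

### B.1 A Useful Tool

Given an affine subspace $A$, let $z_x$ be the projection of $x$ onto $A$. Put $x^\perp=x-z_x$ and $\rho_x=\|x^\perp\|_2^2$, and define
$$\widetilde Q(s)=\sum_{x,y}c_xc_ye^{-s(\rho_x+\rho_y+\|z_x-z_y\|_2^2)}.$$

**Lemma B.1.** *For some $A$ of dimension at most $k^7$, we have $0\le\widetilde Q(s)\le Q(s)$ for $s>0$, and $|Q(s)-\widetilde Q(s)|\lesssim|1+s|/k$ for $\operatorname{Re}s\ge1/k$.*

*Proof.* The kernel of $Q$ is that of $\widetilde Q$ times $e^{2s\langle x^\perp,y^\perp\rangle}$. Subtracting $1$ from this factor leaves a positive semidefinite kernel. The first claim follows from the Schur product theorem, for any $A$.

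Draw $x,y$ independently from the probability vector $|c|$. Starting with one point, repeatedly enlarge $A$ by the point that most decreases $\mathbb E\min(\rho_x,k^2)$. Within $k^7$ steps we reach an $A$ for which no point decreases it by more than $k^{-5}$.

Let $\nabla(x,y)$ be the decrease of $\min(\rho_x,k^2)$ when $y$ is added. By Markov's inequality, with probability at least $1-2/k$ both $\nabla(x,y)$ and $\nabla(y,x)$ are at most $k^{-4}$. For such a pair, compare $D=\|x-y\|_2^2$ with $\widetilde D=D+2\langle x^\perp,y^\perp\rangle$.

- If $\rho_x,\rho_y\le k^2$, then $\langle x^\perp,y^\perp\rangle^2=\rho_y\nabla(x,y)\le k^{-2}$. Hence $|e^{-sD}-e^{-s\widetilde D}|\le2|s|/k$.
- Otherwise, say $\rho_x>k^2$. Then $\widetilde D>k^2$. Adding $y$ reduces $\rho_x$ to at most $D$, so $D\ge k^2/2$. Both exponentials have modulus at most $e^{-k/2}$.

Averaging over pairs proves the second claim. ∎

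### B.2 One Energy Is Controlled by the Others

**Lemma B.2.** *There are absolute constants $C_1,C_2$ such that, with $\eta=k^{-C_1k}$, the inequalities $Q(s_l)\le\eta$ for all $l$ imply $Q(1)\le C_2\beta^2/k$.*

*Proof.* Take $A$ from Lemma B.1. The points $1,s_1,\dots,s_k$ are $k^{-8}$-separated. So, by Cauchy's estimate, all coefficients in the residues at the $s_l$ below are at most $k^{O(k)}$. We choose $C_1$ so large that these factors times $\sqrt\eta$ are at most $1/k$.

**The difference $G=Q-\widetilde Q$.** This function is bounded and analytic on $\operatorname{Re}s>0$, and nonnegative on the real axis. As $G(s_l)\le\eta$ and $|G''|\lesssim1$ near $1$, we get $|G'(s_l)|\lesssim\sqrt\eta$. Integrate
$$\frac{G(s)}{(s-1)(s+1)^2B(s)^2}$$
along $\operatorname{Re}s=1/k$. There $|B|\ge(\frac{k-1}{k+1})^k\gtrsim1$, so the integral is $O(1/k)$. Close the contour to the right. The residue at $1$ is $G(1)/(4\beta^2)$, and the others total $O(1/k)$. Hence $G(1)\lesssim\beta^2/k$.

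**The term $\widetilde Q(1)$.** Choose unit vectors $\Phi(z)$ with $\langle\Phi(z),\Phi(z')\rangle=e^{-\|z-z'\|_2^2}$, and put $V(s)=\sum_xc_xe^{-s\rho_x}\Phi(z_x)$. Then $\widetilde Q(1)=\|V(1)\|^2$.

Let $N_s$ be the centered Gaussian measure of covariance $2sI$ on the direction space of $A$. The numbers $\|V(s_l)\|^2$ and $\widetilde Q(s_l)$ are the integrals of
$$\Big|\sum_xc_xe^{-s_l\rho_x+i\langle\xi,z_x\rangle}\Big|^2$$
against $N_1$ and $N_{s_l}$, respectively. Since $N_1\le s_l^{k^7/2}N_{s_l}\le eN_{s_l}$, we have $\|V(s_l)\|^2\le e\eta$.

For $t\ge0$, the residue theorem gives
$$\Gamma(t):=\frac{-1}{2\pi i}\int_{i\mathbb R}\frac{s\,e^{-st}\,ds}{(s-1)(s+1)^2B(s)}=\frac{e^{-t}}{4B(1)}+\sum_la_le^{-s_lt},\qquad|a_l|\le k^{O(k)}.$$
The phase of the integral is $\theta(\xi)-t\xi$. For $|\xi|\asymp2^j$, its second derivative has modulus $\gtrsim k2^j/(1+2^j)^4$. The amplitude and its variation there are $O(2^j/(1+2^j)^3)$. Fact A.3 yields
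$$|\Gamma(t)|\lesssim k^{-1/2}\sum_{j\in\mathbb Z}\frac{2^{j/2}}{1+2^j}\lesssim k^{-1/2}.$$
Therefore
$$\frac{\|V(1)\|}{4\beta}\le\Big\|\sum_xc_x\Gamma(\rho_x)\Phi(z_x)\Big\|+\sum_l|a_l|\,\|V(s_l)\|\lesssim k^{-1/2}.$$
So $\widetilde Q(1)\lesssim\beta^2/k$ as well. ∎

### B.3 Main Result

**Theorem B.3 (Lower bound in Theorem 1.4).** *For large $n$ there is an $n$-point Euclidean kernel $f$, which is also an $n$-point Manhattan kernel, with $\Delta(f)\gtrsim\frac1n\sqrt{\log n/\log\log n}$.*

*Proof.* Put $\alpha=k/(2C_2\beta^2n)$. The condition $\alpha\le\eta/(2k)$ holds once $n\ge k^{Ck}$ for a suitable $C$, so we can meet it with $k\asymp\log n/\log\log n$. Define
$$f(0)=1,\qquad f(t)=\frac1{2k}\sum_{l=1}^ke^{-s_lt}-\alpha e^{-t}\quad(t>0).$$
Take at most $n$ points, which we may assume distinct by merging weights, and normalize $\sum|c_x|=1$. The quadratic form of $f$ is
$$\Big(\frac12+\alpha\Big)\sum_xc_x^2+\frac1{2k}\sum_lQ(s_l)-\alpha Q(1).$$
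If some $Q(s_l)>\eta$, the second term is at least $\alpha\ge\alpha Q(1)$. Otherwise Lemma B.2 gives $\alpha Q(1)\le1/(2n)$, which is at most the first term. So $f$ is an $n$-point Euclidean kernel, and Fact A.1 makes it a Manhattan one.

Now let $\sigma(s)=B(s)^2s^2/(1+s)^3$. On the imaginary axis $|\sigma|\lesssim(1+|\xi|)^{-1}$ and $|\sigma'|\lesssim k(1+|\xi|)^{-1}$. By Fact A.2, $\sigma\in\mathcal M$ and $\|\sigma\|\lesssim\sqrt k$. Since $\sigma(s)\ge0$ for $s\ge0$, every completely monotone $g$ has $g[\sigma]\ge0$. But $f[\sigma]=-\alpha\beta^2/8$. Hence
$$\sup_{t>0}|f-g|\ge\frac{\alpha\beta^2}{8\|\sigma\|}\gtrsim\frac{\sqrt k}n.\qquad∎$$

## C Every $n$-Point Kernel Is Nearly Completely Monotone

Section C.1 extracts an inequality from the test sets, and Section C.2 constructs the approximation and its dual. Section C.3 handles the ranges where the dual is nearly constant, and Section C.4 finishes the proof.

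Throughout, $n$ is large and $f_0:[0,\infty)\to[-1,1]$ satisfies
$$\sum_{i,j=1}^nc_ic_jf_0(\|x_i-x_j\|_1)\ge0\quad\text{for all points }x_i\text{ and all real }c_i\text{ with }\sum_ic_i=0.\tag{2}$$

### C.1 Useful Tools

**Lemma C.1 (Stars).** *There are a constant $A\ge\inf f_0$ and a nonincreasing $f:(0,\infty)\to[0,2]$ with $f(\infty)=0$ such that $|f_0-A-f|\lesssim1/n$ on $(0,\infty)$ and $A+f(0+)\le f_0(0)+O(1/n)$. Moreover, for $\varepsilon=C/n$ with $C$ absolute,*
$$f[c^2]\ge-\varepsilon\|c\|^2\qquad\text{for all real }c\in\mathcal M.\tag{3}$$

*Proof.* Let $M=\lfloor n/2\rfloor$ and $0\le a<b$. Take $M$ points $\frac a2e_i$ and $M$ points $\frac a2e_j+(b-a)e_0$, with all indices distinct. The weights $\pm1/M$ in (2) give $f_0(b)\le f_0(a)+2/M$. So $f_1(t)=\sup_{u\ge t}f_0(u)$ is nonincreasing and within $2/M$ of $f_0$. Put $A=f_1(\infty)$ and $f=f_1-A$.

Suppose first that $c=(\pi_+-\pi_-)/2$ for probability measures $\pi_\pm$. Sample $M$ lengths $t_i$ from each, and apply (2) to the points $t_ie_i$ with weights $\pm1/(2M)$. Replacing $f_0$ by $f$ and deleting the diagonal changes the sum by $O(1/M)$. The remaining sum has expectation $f[c^2]+O(1/M)$. This proves (3) for measures of total mass zero. In general, subtract the total mass of $c$ at a point $T$, and let $T\to\infty$. ∎

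Put $L=\log(1/\varepsilon)$ and $\Lambda=\log^2L$. We set $f(0)=f(0+)$.

**Lemma C.2 (Smoothing).** *There is a real measure $\kappa$ on $[\frac12,\frac32]$ with Lipschitz density, $\|\kappa\|\lesssim\Lambda$ and $\|s\kappa(s)\|\lesssim L^2\Lambda$, such that $\bar f(t)=\int f(tu)\,d\kappa(u)$ satisfies $|\bar f-f|\lesssim\Lambda\varepsilon$. The same bound holds for each function $t\mapsto e^{-st}$, $s\ge0$, in place of $f$.*

*Proof.* In this proof we write convolutions explicitly. Let $\psi$ be the probability density proportional to $e^{-L^2u^2}$, and let $\phi(u)=e^{-L^2u^2}\sin(2L^2u)/(\pi u)$. Then $\|\phi\|\lesssim\log L$ and $\|\phi'\|\lesssim L^2\log L$.

The Fourier transform of $\phi$ is $1_{[-2L^2,2L^2]}$ convolved with a Gaussian of variance $2L^2$. It is thus within $2e^{-L^2/4}$ of $1$ for $|\xi|\le L^2$. The transform of $\psi$ is $e^{-\xi^2/4L^2}$. So $\psi-\phi*\psi$ is uniformly $e^{-\Omega(L^2)}$, and its Gaussian tails give $\|\psi-\phi*\psi\|\le e^{-\Omega(L^2)}$. All these bounds persist after we cut $\phi$ and $\psi$ off smoothly and symmetrically to $[-\frac1{20},\frac1{20}]$ and renormalize $\psi$.

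Let $\mathbf d_x$ be the point mass at $x$. Put $a=\mathbf d_0-\phi$ and $F(x)=f[\mathbf d_x*a*a]$. Apply (3) to $\mathbf d_{1/2}*a$ and to $(\mathbf d_{(1+h)/2}-\mathbf d_{(1-h)/2})*a$:
$$F(1)\ge-\varepsilon\|a\|^2,\qquad 2F(1)\le F(1+h)+F(1-h)+4\varepsilon\|a\|^2.$$
The average of $F(1\pm h)$ over $h\sim\psi$ is $e^{-\Omega(L^2)}$. So $|F(1)|\lesssim\Lambda\varepsilon$. Take $\kappa=\mathbf d_1*(2\phi-\phi*\phi)$, for which $F(1)=f(1)-\bar f(1)$. The argument used only boundedness and (3), so it applies to every dilate of $f$ and to $e^{-st}$. ∎

### C.2 The Approximation and Its Dual

**Lemma C.3.** *There are $\delta\ge0$, a finite set $Z\subset(0,\infty)$ with $O(L)$ points in each dyadic interval, and $g(t)=\sum_{z\in Z\cup\{0\}}\mu_ze^{-zt}$ with $\mu_z\ge0$, such that*
$$E:=\sup_{t>0}|f-g|\lesssim\delta+\Lambda\varepsilon.$$
*If $\delta>0$, there is also a finite sum*
$$p(s)=\sigma_0+\sum_{t>0}\sigma_t\kappa(st),\qquad\sum_{t\ge0}|\sigma_t|=1,$$
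*with real coefficients, such that $p\ge0$ on $(0,\infty)$, $p=0$ on $Z$, and $f[p]=-\delta$.*

*Proof.* Since $\bar f$ is continuous on $(0,\infty)$, the jumps of $f$ are $O(\Lambda\varepsilon)$. Choose a finite set $\mathcal T\ni0$ such that $f$ drops by $O(\Lambda\varepsilon)$ between consecutive points and after the last point.

For $s\in[0,\infty]$, let $v_s\in\mathbb R^{\mathcal T}$ have coordinate $1$ at $t=0$ and $\kappa(st)$ at $t>0$. These vectors form a compact set and generate a closed convex cone. Let $\delta$ be the $\ell_\infty$ distance from $(\bar f(t))_{t\in\mathcal T}$ to this cone, with $\bar f(0)=f(0)$. By Carathéodory's theorem, it is attained by a finitely supported measure $\mu$, whose mass is $O(1)$. If $\delta>0$, a separating functional $(\sigma_t)$ gives $p$, and optimality forces $p=0$ on the support of $\mu$.

By Lemma C.2, the function $\int e^{-st}d\mu(s)$ is within $O(\delta+\Lambda\varepsilon)$ of $f$ on $\mathcal T$. Both functions are nonnegative and nonincreasing, so this holds on all of $(0,\infty)$. An atom at $s=\infty$ may now be dropped.

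On a dyadic interval, $s\mapsto e^{-st}$ is within $\varepsilon$ of a polynomial of degree $O(L)$, uniformly in $t$, because it is analytic and bounded by $1$ on $\operatorname{Re}s>0$. On each such interval, use Carathéodory's theorem to keep only $O(L)$ of the atoms while preserving the moments up to that degree. This changes the function by $O(\varepsilon)$. ∎

Let $r=f-g$, extended by zero to $t\le0$, and let $\mathcal I$ be the set of $c\in\mathcal M$ vanishing on $Z\cup\{0\}$. Then $f[c]=r[c]$ for $c\in\mathcal I$. The density bound on $Z$ gives, for $j\geq1$,
$$|\xi^j\theta^{(j)}(\xi)|\lesssim\sum_{z\in Z}\min(|\xi|/z,\,z/|\xi|)\lesssim L.\tag{4}$$

### C.3 Ranges Where the Dual Is Nearly Constant

Assume $\delta>0$, and put $R=L^4$. Define
$$M_\nu=\sum_{t>0}|\sigma_t|\min(1,R\,2^{-|\nu+\log_2t|/4}),\qquad S_\nu=\sigma_0+\kappa(0)\sum_{0<t\le2^{-\nu}}\sigma_t.$$
Then $\sum_\nu M_\nu\lesssim\log L$ and $|S_\nu|\lesssim\Lambda$. Also $M_\nu>0$, since $f[p]<0$ prevents $p$ from being constant.

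**Lemma C.4.** *For all integers $\nu,d$, we have $\|(p-S_\nu)\chi_{\nu+d}\|\lesssim\Lambda2^{|d|/4}M_\nu$.*

*Proof.* Lemma C.2 and (1) give
$$\|(\kappa(st)-\kappa(0))\chi_\nu\|\lesssim\Lambda\min(1,2^\nu t),\qquad\|\kappa(st)\chi_\nu\|\lesssim\Lambda\min(1,L^2/(2^\nu t)).\tag{5}$$
This proves the case $d=0$. For other $d$, use $M_{\nu+d}\le2^{|d|/4}M_\nu$ and $|S_{\nu+d}-S_\nu|\lesssim\Lambda2^{|d|/4}M_\nu$. ∎

For integers $i<j$, define the window
$$W_{i,j}(s)=\frac{2^j}{s+2^j}-\frac{2^i}{s+2^i}=(1-2^{i-j})\Big(1-\frac{2^i}{s+2^i}\Big)\frac{2^j}{s+2^j}.$$
Windows of adjacent intervals add up. The square root of the middle factor has norm at most $2$, by the binomial series. That of the last factor is a gamma density. So $\sqrt{W_{i,j}}\in\mathcal M$ has norm at most $2$. For $|\xi|\asymp2^\nu$, we have $|W_{i,j}|+|\xi W_{i,j}'|\lesssim2^{-\operatorname{dist}(\nu,[i,j])}$, and the same holds for $\sqrt{W_{i,j}}$ with half the exponent.

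Call $[i,j)$ *calm* if $C_0\Lambda\sum_{i\le\nu<j}M_\nu\le|S_i|$, where $C_0$ is a large absolute constant.

**Lemma C.5.** *If $i<j$ and $[i,j)$ is calm, then $f[pW_{i,j}]\ge-O(\varepsilon+E/L)\,|S_i|$.*

*Proof.* Write $W=W_{i,j}$. Call $t$ *far* if the distance $d_t$ from $-\log_2t$ to $[i,j-1]$ exceeds $4\log_2R$. Obtain $q$ from $p$ by replacing $\kappa(st)$ with $\kappa(0)$ for small far $t$, and with $0$ for large far $t$. The other $t$ have weight $1$ in some $M_\nu$ with $i\le\nu<j$. So $\|q-S_i\|\le|S_i|/4$ when $C_0$ is large.

By (5) and the decay of $W$, a far $t$ contributes $O(|\sigma_t|\Lambda L^2d_t2^{-d_t})$ to $\|(p-q)W\|$. For real $x\in[2^i/R^2,2^jR^2]$, it contributes $O(|\sigma_t|\Lambda R^22^{-d_t})$ to $|p(x)-q(x)|$. It also contributes at least $|\sigma_t|R2^{-d_t/4}$ to $\sum_{i\le\nu<j}M_\nu$. Hence
$$\|(p-q)W\|\lesssim|S_i|/L,\qquad|p(x)-S_i|\le|S_i|/2\quad\text{for }x\in[2^i/R^2,2^jR^2].$$
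It follows that $S_i>0$ and that $Z$ misses this interval.

Let $b=(-1)^{\#\{z\in Z:z>2^j\}}$. If $|\xi|$ lies $d$ dyadic scales inside that interval, then $|B-b|+|\xi B'|\lesssim L2^{-d}$. Everywhere this quantity is $O(L)$. Summing (1) over all scales gives $\|(B-b)\sqrt W\|\lesssim L/R$.

The binomial series gives a real $\sqrt q$ of norm $O(\sqrt{S_i})$. So $h=B\sqrt q\sqrt W$ is real and lies in $\mathcal I$, with $\|h\|^2\lesssim S_i$ and $\|h^2-pW\|\lesssim S_i/L$. Finally,
$$f[pW]=r[pW]\ge r[h^2]-O(ES_i/L),\qquad r[h^2]=f[h^2]\ge-O(\varepsilon S_i).\qquad∎$$

### C.4 Main Result

**Theorem C.6 (Upper bound in Theorem 1.4).** *Let $\gamma>0$. If $|f_0|\le1$ and (2) holds, there are $A\ge\inf f_0$ and a completely monotone $g$ with*
$$\sup_{t\ge0}|f_0-A-g|\lesssim(\log n)^{1/2+\gamma}/n.$$
*In particular, every $n$-point Manhattan or Euclidean kernel $f_0$ has $\Delta(f_0)\lesssim(\log n)^{1/2+\gamma}/n$.*

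*Proof.* We may assume $\gamma\le1/10$, and it suffices to get the exponent $\frac12+5\gamma$. We first bound $\delta$, assuming it is positive.

As $\nu_-\to-\infty$ and $\nu_+\to\infty$, we have $f[pW_{\nu_-,\nu_+}]\to f[p]=-\delta$. Here we use that $f(\infty)=0$, that $f(0)=f(0+)$, and that $p$ has a density apart from its atom at $0$. Fix $\nu_\pm$ for which this value is at most $-\delta/2$.

Partition $[\nu_-,\nu_+)$ from left to right. At position $i$, take the longest nonempty calm interval $[i,j)$ with $j\le\nu_+$. If there is none, take the single index $i$.

Each calm interval except possibly the last is maximal, so $|S_i|<C_0\Lambda\sum_{\nu=i}^jM_\nu$. The values $|S_i|$ of the calm intervals therefore total $O(\Lambda\log L)$.

A single index has $|S_i|<C_0\Lambda M_i$. By Lemma C.4, the measure $P=pW_{i,i+1}$ then satisfies $\|P\chi_{i+d}\|\lesssim\Lambda M_i2^{-|d|/2}$ for all $d$. Apply Lemma E.1 to a constant multiple of $P/(\Lambda M_i)$, and apply Lemma C.5 to the calm intervals. Summing gives
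$$\delta\lesssim\Lambda\log L\,\big(L^{1/2+4\gamma}\varepsilon+E/L\big).$$
Since $E\lesssim\delta+\Lambda\varepsilon$ and $L$ is large, we obtain $E\lesssim L^{1/2+5\gamma}\varepsilon$. Setting $g(0)=\max(g(0+),f_0(0)-A)$ and using Lemma C.1 proves the first claim.

An $n$-point Manhattan kernel has $|f_0|\le1$. Testing equilateral sets gives $f_0\ge-1/(n-1)$. So $g+\max(A,0)$ is the required approximation. Euclidean kernels are Manhattan kernels by Fact A.1. ∎

## D Metric Transforms and Hyperrectangles

### D.1 Proof of Theorem 1.5

If $F\in\mathcal F_n$, then $f_0=-F$ satisfies (2), because squared Euclidean distances have negative type. With $g$ from Theorem C.6, the function $g(0)-g$ is Bernstein. It approximates $F=f_0(0)-f_0$ with at most twice the error in that theorem.

For the lower bound, take $f$ and $\sigma$ from Theorem B.3, and put $F=(1-f)/2$. Its values lie in $[0,1]$. On any $n$ Manhattan points, the matrix of $f$ is the Gram matrix of unit vectors $y_i$, and $F$ gives the distances $\|y_i-y_j\|_2^2/4$. So $F\in\mathcal F_n$.

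A bounded Bernstein function $G$ is a constant minus a completely monotone function. Since $\sigma(0)=0$, we get $G[\sigma]\le0$, while $F[\sigma]=\alpha\beta^2/16$. Thus $\sup|F-G|\gtrsim\sqrt k/n$. ∎

### D.2 Proof of Proposition 1.6

By [ACM+20], the eigenvalues for side lengths $a_1,\dots,a_d$ are $\sum_{b\in\{0,1\}^d}(-1)^{\langle v,b\rangle}f(\langle a,b\rangle)$, for $v\in\{0,1\}^d$. Each is a sum of integrals of $(-1)^jf^{(j)}$ with $j=\|v\|_1\le d$, and so is nonnegative.

A completely monotone $g$ satisfies $g(t)^2\le g(0)g(2t)$ by Cauchy–Schwarz. At $t=1/d$, however,
$$f(t)^2-f(0)f(2t)=\Big(1-\frac2d+\frac1{d^2}\Big)^d-\Big(1-\frac2d\Big)^d\ge\frac1d\Big(1-\frac2d\Big)^{d-1}\gtrsim\frac1d.$$
Hence $\Delta(f)\gtrsim1/d$. ∎

### D.3 Discussion and Extensions

A factor $(\log n)^{o(1)}$ remains between our two bounds. We also leave open whether the example can be made continuous at $0$, and whether Theorem 1.5 has a multiplicative version for unbounded transforms.

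## E The Key Lemma

We keep the notation of Sections C.1 and C.2, and fix $0<\gamma\le1/10$.

**Lemma E.1 (Formal version of Lemma 2.1).** *Let $P\in\mathcal M$ be real, with $P(s)\ge0$ for $s>0$ and $P=0$ on $Z$. Suppose that for some integer $\nu_0$ we have $\|P\chi_\nu\|\le2^{-|\nu-\nu_0|/2}$ for all $\nu$. Then*
$$f[P]\ge-O\big(L^{1/2+4\gamma}\varepsilon+E/L\big).$$

Section E.1 splits $P$ into two parts. Sections E.2 and E.3 estimate them, and Section E.4 combines the estimates. Put
$$\lambda=L^\gamma,\quad t_0=\sqrt L\,\lambda,\quad\ell=\sqrt L\,\lambda^2,\quad\ell_1=\sqrt L\,\lambda^3,\quad m=\lceil10/\gamma\rceil,\quad\omega(s)=\frac{\sqrt s}{1+s}.$$
By (1) and (4), both $B\omega$ and $B^2\omega$ lie in $\mathcal I$ and have norm $O(L)$.

Rescaling $s$ by a power of two, and $t$ inversely, preserves all norms, (3), and the density of $Z$. So we assume $\nu_0=0$. To *work at scale $\nu$* means to rescale again so that $\chi_\nu$ becomes $\chi_0$. With $w=2^{-|\nu|/2}$, an upper bound $|\omega|$ then becomes an upper bound $O(w/|\omega|)$.

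### E.1 Splitting the Measure

The zeros of $P$ on $Z$ have even order. So $u=P/B^2$ is bounded and analytic on $\operatorname{Re}s>0$, and nonnegative on the real axis. The hypothesis gives $|u|\lesssim|\omega|$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half-plane. In particular $P\in\mathcal I$.

Choose a real polynomial times a Gaussian, $K_1$, with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Put $K(y)=\ell K_1(\ell y)$ and
$$u_1(s)=\int_{\mathbb R}u(se^y)K(y)\,dy,\qquad u_2=u-u_1.$$

**Lemma E.2.** *The function $u_1$ extends analytically to $|\arg s|<\pi/2+2/\ell$, with $|u_1|\lesssim|\omega|$. On the imaginary axis $|\xi u_1'|\lesssim\ell|\omega|$. For $\operatorname{Re}s>0$,*
$$|u_2(s)|\lesssim|\omega(s)|\min\Big(1,\Big(\frac{|s|}{\ell\operatorname{Re}s}\Big)^m\Big).\tag{6}$$

*Proof.* Shifting the contour gives the continuation
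$$u_1(se^{ia})=\int u(se^y)K(y-ia)\,dy\qquad(\operatorname{Re}s\ge0,\ |a|<2/\ell).\tag{7}$$
Since $|\omega(se^y)|\lesssim e^{|y|/2}|\omega(s)|$, this bounds $u_1$. Cauchy's estimate bounds its derivative.

The function $y\mapsto u(se^y)$ is analytic and $O(|\omega(s)|)$ on a disc of radius $\asymp\operatorname{Re}s/|s|$. For real $y$, it therefore differs from its Taylor polynomial of degree $m-1$ by $O(|\omega(s)|e^{|y|/2}(|ys|/\operatorname{Re}s)^m)$. Integrating against $K$ gives (6). ∎

By (1), both $B^2u_1$ and $B^2u_2=P-B^2u_1$ are real members of $\mathcal I$.

### E.2 The Remainder Is Small in Both Directions

**Lemma E.3.** $|r[B^2u_2]|\lesssim\sqrt L\lambda^2\varepsilon+E/L$.

*Proof.* The measure is real, so it suffices to treat positive frequencies. Work at scale $\nu$. Split the positive half of $\chi_0$ into $O(\sqrt L)$ *bumps*. By a bump we mean a smooth function supported in a subinterval of $[\frac14,4]$ of length $O(L^{-1/2})$, with $j$-th derivative $O(L^{j/2})$. As a measure, a bump has density $O_N(L^{-1/2}(1+|t|/\sqrt L)^{-N})$ for every $N$.

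Fix one bump $\chi$, and a bump $\widetilde\chi$ equal to $1$ on its support. Then $B^2u_2\chi=wh_1h_2$, where
$$h_1=Be^{-t_0s}\widetilde\chi,\qquad h_2=Be^{t_0s}u_2\chi/w.$$

**Norms.** Multiplying by a linear phase does not change a norm. By (4), after removing such a phase, $B^{\pm1}$ has derivative $O(\sqrt L)$ on the support of $\widetilde\chi$. Fact A.2 gives $\|B^{\pm1}\widetilde\chi\|\lesssim1$ and $\|u_1\chi\|\lesssim w\lambda$. Since
$$Bu_2\chi=(B^{-1}\widetilde\chi)(P\chi)-(B\widetilde\chi)(u_1\chi),$$
both $h_i$ have norm $O(\lambda)$.

**Both $h_i$ are within $O(L^{-8})$ of $\mathcal I$.** It suffices to show that $h_i/(B\omega)$ has mass $O(L^{-9})$ on $t\le0$. We can then delete that mass and multiply back by $B\omega$. For $h_1$ the claim holds because $\widetilde\chi/\omega$ is a bump and $t_0=\lambda\sqrt L$.

For $h_2$, consider $u_2\omega^{2m+3}/w$. By (6), it is $O((1+|s|)^{-1})$ on the half-plane, and $O(\lambda^{-m}(1+|s|)^{-1})$ on the line $\operatorname{Re}s=1/t_0$. By Plancherel, it is the transform of a function $\zeta$ on $(0,\infty)$ with $\|\zeta\|_2\lesssim1$ and $\|e^{-t/t_0}\zeta\|_2\lesssim\lambda^{-m}$.

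Now $u_2\chi/(w\omega)$ is $\zeta$ convolved with the bump $\chi\omega^{-2m-4}$. We bound its mass on $t\le t_0$. The part of $\zeta$ on $[0,2t_0]$ contributes $O(\sqrt{t_0}\lambda^{-m})$ by Cauchy–Schwarz. The rest contributes at most a constant times
$$\int_{2t_0}^\infty|\zeta(t)|\Big(\frac{t-t_0}{\sqrt L}\Big)^{-m}dt\lesssim\sqrt{t_0}\,\lambda^{-m}.$$
This is $O(L^{-9})$, as needed.

**Testing.** Let $h=e^{ia}(h_1\pm h_2)$ with $a$ real, and let $h'\in\mathcal I$ approximate it as above. Since $h$ has only positive frequencies, $hh^*=0$, and so $(\operatorname{Re}h)^2=\frac12\operatorname{Re}(h^2)$. Applying (3) to $\operatorname{Re}h'\in\mathcal I$ gives
$$\operatorname{Re}r[h^2]\ge-O(\lambda^2\varepsilon+\lambda L^{-8}E).$$
As $a$ is arbitrary, this bounds $|r[h^2]|$. By polarization it also bounds $|r[h_1h_2]|$. Multiply by $w$, and sum over the $O(\sqrt L)$ bumps and over $\nu$. ∎

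### E.3 The Smooth Part Has a Cheap Square Root

**Lemma E.4.** $r[B^2u_1]\ge-O(\varepsilon\ell_1\log L+E/L)$.

*Proof.* By (6), for a large constant $C$ the function $U=u_1+CL^{-10}\omega$ is strictly positive on $(0,\infty)$. Replacing $u_1$ by $U$ changes $r[B^2u_1]$ by $O(EL^{-9})$.

**Factorization.** Let $\Sigma$ be the sector $|\arg s|<\pi/2+1/\ell$, which is conformally a disc. The zeros of $U$ in $\Sigma$ are non-real and come in conjugate pairs. Let $B_+$ be the Blaschke product in $\Sigma$ of those above the real axis.

By F. Riesz's factorization theorem [Gar81], $U=B_+B_+^*F$, where $F$ is bounded and zero-free, and $|F|=|U|$ almost everywhere on $\partial\Sigma$. Here $F>0$ on the real axis. So $v=B_+\sqrt F$ satisfies $vv^*=U$, and $|v|^2$ is at most the Poisson integral of $|U|$ in $\Sigma$.

Put $h=Bv$. We will prove that
$$\|h\chi_\nu\|\lesssim(2^{-|\nu|/2}\ell_1\log L)^{1/2}.\tag{8}$$
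Then $h\in\mathcal M$ and $\|h\|^2\lesssim\ell_1\log L$. Since $B^2U=(\operatorname{Re}h)^2+(\operatorname{Im}h)^2$ lies in $\mathcal I$, inequality (3) proves the lemma. To show (8), work at scale $\nu$. We treat $\xi>0$; the argument for $\xi<0$ is symmetric.

**Boundary values.** Let $\widetilde P=P\sum_{|j|\le5}\chi_j$, so that $\|\widetilde P\|\lesssim w$. Fix $\xi'\in[\frac18,8]$, and use (7) with $s=i\xi'$ and $a=1/\ell$. Cutting the integral off smoothly to $|y|\le\lambda/\ell$ costs $O(wL^{-9})$. On that range $P=\widetilde P$, so what remains is
$$\int\!\!\int e^{i\Psi(y)}b(y)\,dy\,d\widetilde P(t),\qquad\Psi(y)=-t\xi'e^y+2\theta(\xi'e^y),$$
where $\|b^{(j)}\|_1\lesssim\ell^j$.

The inner integral is always $O(1)$. Suppose $D=|t-2\tau(\xi')|\ge\ell_1$. By (4), on the support of $b$ we have $|\Psi'|\asymp D$ and $|\Psi^{(j)}|\lesssim D+L$. Each integration by parts therefore gains a factor $O(\ell/D)=O(1/\lambda)$, and the inner integral is $O(L^{-9})$. Put $\pi_i=|\widetilde P|([2i\ell_1,2(i+1)\ell_1))$. We conclude that
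$$|U(\mathrm i\xi'e^{\mathrm i/\ell})|\lesssim wL^{-9}+\sum_{i:\,|\tau(\xi')/\ell_1-i|\le2}\pi_i,\qquad\sum_i\pi_i\lesssim w,\tag{9}$$
where $\mathrm i$ denotes the imaginary unit.

**Interior values.** Let $I_j=\{\xi\in[\frac12,2]:|\tau(\xi)/\ell_1-j|\le1\}$. At most $O(1+L/\ell_1)=O(\ell)$ of these sets are nonempty, and their total length is $O(1)$. Take $\xi\in I_j$ and $|s-\mathrm i\xi|\le1/(10\ell)$.

In logarithmic coordinates, $\Sigma$ is a strip of width $\pi+2/\ell$, and $s$ is at distance $\asymp1/\ell$ from its upper edge. Let $y$ be the horizontal displacement from $s$. The Poisson kernel is $O(\ell^{-1}/(\ell^{-2}+y^2))$ on the upper edge. It is $O(\ell^{-1}e^{-3|y|/4})$ on the lower edge, and on the upper edge for $|y|\ge1$. So the boundary points not covered by (9) contribute $O(w/\ell)$.

By (4), $\tau$ is $O(L)$-Lipschitz on $[\frac18,8]$. For $|i-j|\ge4$, the points $\xi'$ at which $\pi_i$ appears in (9) are thus at distance $\gtrsim|i-j|\ell_1/L\ge|i-j|/\ell$ from $\xi$. They have Poisson mass $O(1/|i-j|)$. Hence
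$$|v(s)|^2\lesssim V_j:=\frac w\ell+\sum_i\frac{\pi_i}{1+|i-j|},\qquad\sum_{j:I_j\ne\emptyset}V_j\lesssim w\log L.$$
Cauchy's estimate also gives $|v'(\mathrm i\xi)|\lesssim\ell\sqrt{V_j}$ on $I_j$.

**The norm.** The functions $T_j(\xi)=\max(1-|\tau(\xi)/\ell_1-j|,0)$ sum to $1$, and their derivatives are $O(L/\ell_1)=O(\ell)$ on $[\frac12,2]$. On $I_j$, the function $e^{\mathrm ij\ell_1\xi}B(\mathrm i\xi)$ has derivative at most $\ell_1$ in modulus. So Fact A.2 gives
$$\|h\chi_0T_j1_{\xi>0}\|\lesssim(\ell_1|I_j|V_j)^{1/2}.$$
Summing over $j$ with Cauchy–Schwarz proves (8). ∎

### E.4 Main Result

*Proof of Lemma E.1.* Since $P\in\mathcal I$, we have $f[P]=r[P]=r[B^2u_1]+r[B^2u_2]$. Lemmas E.3 and E.4 bound the two terms from below. Both $\sqrt L\lambda^2$ and $\ell_1\log L$ are $O(L^{1/2+4\gamma})$, which gives the claim. ∎
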